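\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Net}{\mathcal N}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Exact Capacity of Compressed Sensing Radar,\\ On and Off the Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar transmits one Alltop sequence of prime length $N$ and reconstructs the scene by minimizing total variation over the continuous time-frequency plane. We determine how much it can see. Each cluster of targets has a \emph{load}, given by an extremal problem for bandlimited functions. When the clusters occupy random resolution cells, with probability tending to one every scene of total load at most $(1-\eps)N/\log N$ is recovered exactly. Above $(1+\eps)N/\log N$, scenes with random phases are not. An isolated target has load one. This proves the bound $N/(2\log N)$ conjectured by Herman and Strohmer, with twice the constant, without a grid, and for all reflection coefficients at once. In-phase targets are resolved at arbitrarily small separation, and we compute what this costs.
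\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, radar, super-resolution, phase transition, Gabor analysis, Alltop sequence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{H}{ow} many targets can one radar pulse reveal, and how close together may they be? Herman and Strohmer \cite{HS} studied a radar which transmits the Alltop sequence, confines the targets to an $N\times N$ delay-Doppler grid, and recovers them by $\ell_1$ minimization. Three matters were left open. Their simulations indicated that $N/(2\log N)$ random targets are recovered, and they posed the proof as a problem. Their targets had to lie exactly on the grid. Finally, they asked whether resolution finer than one grid cell is possible at fixed duration and bandwidth.

We show that one law governs all three matters. The radar has a capacity of $N/\log N$ units, and each cluster of targets uses a number of units which depends only on its shape and relative phases. Three features of the result should be kept in mind. (1)~The waveform is deterministic, and in the recovery statement only the choice of occupied cells is random. (2)~Neither the targets nor the decoder use a grid. (3)~The constant is exact.

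The remainder of this section fixes notation, and Section~\ref{sec:cs} reviews earlier work. The main results are in Sections~\ref{sec:main} and~\ref{sec:radar}. Their proofs are in the Appendix.

\subsection{Notation and Tools from Time-Frequency Analysis}

Let $N\ge5$ be prime, $e(t)=\exp(2\pi\mathrm it)$, and
\[
\kappa=N/\log N,
\]
with the natural logarithm. We index vectors in $\C^N$ and their discrete Fourier transforms by the integers $|n|<N/2$. Inner products are linear in the first argument. For real $\tau,\nu$, the modulation $\mathbf M^\nu$ multiplies the $n$th entry by $e(\nu n/N)$, and the delay $\mathbf T^\tau$ multiplies the $n$th Fourier coefficient by $e(-\tau n/N)$. The Alltop sequence and its atoms are
\[
f_n=N^{-1/2}e(n^3/N),\qquad \ph_r=\mathbf M^\nu\mathbf T^\tau f,\qquad r=(\tau,\nu)\in\T=(\R/N\Z)^2 .
\]
This is the usual sampled model of a radar with continuous delays and Doppler shifts \cite{HMS}. The grid of \cite{HS} is $\G=(\Z/N\Z)^2$. We call its points \emph{cells}.

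Grid atoms with a common delay form an orthonormal basis. Grid atoms with different delays have inner product of modulus $N^{-1/2}$ \cite{Alltop}. In particular $\sum_{c\in\G}\ph_c\ph_c^*=NI$. Put
\[
d(t)=\frac{\sin\pi t}{N\sin(\pi t/N)},\qquad D(\tau,\nu)=d(\tau)d(\nu).
\]
Trigonometric interpolation gives $\ph_r=\sum_cD(r-c)\ph_c$. We also have $\sum_cD(r-c)D(r'-c)=D(r-r')$ and $\sum_c|D(r-c)|=O(\log^2N)$. Hence
\begin{equation}\label{eq:coh}
|\ip{\ph_r}{\ph_{r'}}-D(r-r')|\le N^{-1/2+o(1)}\qquad(r,r'\in\T).
\end{equation}

For $u\in\C^N$ let $Q_u(r)=\ip u{\ph_r}$. This is a trigonometric polynomial with frequencies in $[-\frac12,\frac12]^2$. The Paley--Wiener space $\PW$ consists of the functions in $L^2(\R^2)$ with spectrum in the same square. Its reproducing kernel is $\sinc(x-x')$, where $\sinc x=\prod_{i=1,2}\sin(\pi x_i)/(\pi x_i)$.

``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

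\section{Compressed Sensing On and Off the Grid}\label{sec:cs}

A scene is a finite sum $s$ of complex point masses on $\T$. Its echo is $y=\Phi s=\int\ph_r\,ds(r)$. The receiver solves
\begin{equation}\label{eq:tv}
\min\|s'\|_{\mathrm{TV}}\quad\text{s.t.}\quad\Phi s'=y
\end{equation}
over all complex measures on $\T$. Restricting $s'$ to $\G$ gives Basis Pursuit (BP).

On the grid, Tropp's work on random subdictionaries \cite{Tropp} shows that BP recovers a small multiple of $\kappa$ targets with random positions and random phases \cite{HS,PR}. Thresholding allows arbitrary phases when the magnitudes are comparable \cite{BCJ}. A random waveform recovers every scene with up to a constant times $N/\log^4N$ targets \cite{KMR}.

Exact thresholds are classical for Gaussian matrices \cite{DT}. The complex Gaussian threshold of \cite{Maleki}, evaluated formally at sampling ratio $1/N$, is asymptotic to $\kappa$. Many deterministic matrices match Gaussian thresholds in experiments \cite{Monajemi}. At a fixed sampling ratio, with random supports and phases, such a match was recently proved under a criterion on the row space \cite{Proj}. Also at a fixed ratio, Chen \emph{et al.} \cite{Chen} obtain the optimal order for all coefficients on a random support, for randomly subsampled unitary matrices.

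Off the grid, \eqref{eq:tv} was analyzed for Fourier data in \cite{CFG,Tang}. The closest radar result is that of Heckel, Morgenshtern and Soltanolkotabi \cite{HMS}. They recover on the order of $N/\log^3N$ targets with random signs, using a Gaussian random waveform. Their positions are arbitrary but must be several cells apart. It is known that positive measures need no separation \cite{dCG}. Certificates of minimal norm, and their limits when positive spikes collide, were used in \cite{DP,DDP} to study noise. We will find that the squared norm of such a certificate is the exact price of a cluster.

\section{Scene Identification via Compressed Sensing}\label{sec:main}

\subsection{Problem Formulation}

Throughout, $c_1,\dots,c_K$ are independent uniform cells and $K=O(\kappa)$. Since $K=o(N)$, w.h.p.\ their mutual distances exceed any fixed number.

A \emph{pattern} is a nonempty finite set $P\subset\R^2$ with a function $\sigma$ from $P$ to the unit circle. A \emph{cluster} with this pattern at the cell $c$ is a measure
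\[
\omega\sum_{p\in P}\alpha_p\,\sigma(p)\,\delta_{c+o+p},\qquad \alpha_p>0,\quad|\omega|=1,\quad o\in[0,1]^2 .
\]
We call $\omega$ its phase and $o$ its offset. An isolated target is a cluster with $P=\{0\}$.

\subsection{The Load of a Cluster}

A \emph{certificate} of the pattern is a function $F\in\PW$ with $|F|\le1$ everywhere and $F=\sigma$ on $P$. It is \emph{strict} if $|F|<1$ off $P$. A pattern with a strict certificate is \emph{resolvable}. Its \emph{load} is
\begin{equation}\label{eq:load}
E(\sigma)=\inf\{\|F\|_{L^2}^2:\ F\text{ is a certificate}\}.
\end{equation}
This number does not involve $N$ or the waveform. The load of a scene is the sum of the loads of its clusters. An isolated target has load one, since $|F(0)|\le\|F\|_{L^2}$ and $\sinc$ is a strict certificate.

\subsection{Identifying Scenes via Compressed Sensing: Theory}

Fix $0<\eps<1$. We begin with isolated targets.

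\begin{thm}\label{thm:single}
(a) Suppose $K\le(1-\eps)N/\log N$. Then w.h.p.\ \textbf{every} scene $\sum_ks_k\delta_{c_k+o_k}$, with $s_k\in\C$ and $o_k\in[0,1]^2$, is the unique solution of \eqref{eq:tv}. In particular, BP recovers every vector supported on $\{c_1,\dots,c_K\}$.

(b) Suppose $K\ge(1+\eps)N/\log N$. Fix the offsets, and let the $s_k\ne0$ have independent uniform phases, independent of the cells. Then w.h.p.\ the scene is not a solution of \eqref{eq:tv}. If the offsets are zero, w.h.p.\ it is not a solution of BP either.
\end{thm}

Part (a) settles the problem posed in \cite{HS}. Together, (a) and (b) show that neither leaving the grid nor allowing adversarial coefficients costs anything to first order. The general law is as follows.

\begin{thm}\label{thm:main}
Fix a finite list of resolvable patterns.

(a) W.h.p.\ the cells have the following property. \textbf{Every} scene which has at most one cluster from the list at each $c_k$, and has load at most $(1-\eps)N/\log N$, is the unique solution of \eqref{eq:tv}.

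(b) Assign a pattern and an offset to each index $k$ in advance, with total load at least $(1+\eps)N/\log N$. Let the phases $\omega_k$ be independent and uniform, independent of the cells. Then w.h.p.\ the scene is not a solution of \eqref{eq:tv}, for any choice of the magnitudes $\alpha_p$.
\end{thm}

\emph{\textbf{With Additive Noise.}} In the setting of (a), suppose that $\|y-\Phi s\|_2\le\eta$ and that $s^\star$ minimizes total variation subject to $\|y-\Phi s^\star\|_2\le\eta$. The proof gives
\begin{equation}\label{eq:noise}
\int\min\{1,\dist(r,\operatorname{supp}s)\}^j\,d|s^\star|(r)\le C\sqrt N\,\eta ,
\end{equation}
with $C$ and $j$ independent of $N$. For isolated targets $j=2$.

\section{Radar}\label{sec:radar}

\subsection{Comparison of Resolution Limits}

A matched filter, like the gridded radar of \cite{HS}, has a resolution of about one cell. Theorem~\ref{thm:main} reduces the question of finer resolution to \eqref{eq:load}, which can be solved in cases of interest.

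\begin{thm}\label{thm:res}
(a) Every pattern with constant $\sigma$ is resolvable, however close its points are.

(b) Consider two targets with displacement $\Delta$ and phase difference $\phi\in[0,\pi]$. They form a resolvable pattern if $\phi<\pi\|\Delta\|_1$. If $\phi>\pi\|\Delta\|_1$, no scene containing them solves \eqref{eq:tv}.

(c) Let $m$ in-phase targets share a delay, or share a Doppler shift. As the diameter of the pattern tends to zero, its load tends to
\[
\lambda_m=\Big(\frac{(2m-1)!!}{(2m-2)!!}\Big)^2<\frac{4m}\pi .
\]
\end{thm}

For example, $\lambda_2=9/4$. If the targets come in very close in-phase pairs of this kind, the capacity falls only to $\frac89N/\log N$ targets. For very tight groups of any fixed size it stays above $\frac\pi4N/\log N$. This is still more than was conjectured for isolated targets on the grid.

\subsection{The Role of Randomness}

Theorem~\ref{thm:single}(a) cannot hold for all choices of cells. The standard Gaussian example for the uncertainty principle shows why. Let $g_0$ and $g_1$ be the $N$-periodizations of $\exp(-\pi t^2/N)$ and $\exp(-\pi t^2/N)\,e((-3t^2+3t-1)/N)$. Then $g_0(n)f_{n-1}-g_1(n)f_n=0$ for all $n$. By Poisson summation, the Fourier coefficients of $g_0$ and $g_1$ have Gaussian envelopes of width $O(\sqrt N)$. So some null vector has more than half its $\ell_1$ mass on $O(\sqrt N)$ cells, and BP fails for a scene of that size.

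\section{Discussion}

The trade-off between the number of targets and their resolution is the single inequality $\sum_kE(\sigma_k)<N/\log N$. To our knowledge, no sharp threshold for off-grid radar was known, even for a random waveform.

The recovery proof conditions on a supposed failure and shows that the conditioned cells are still random enough to rule it out. The use of the entropy chain rule for a conditioned product measure goes back to Marton \cite{Marton}. Removing the span of the heaviest atoms, which produces the sharp constant, is related to the localized width estimates of \cite{GLMP}.

The results have limitations. They are asymptotic, and we give no rate of convergence. Patterns may be arbitrarily tight, but are fixed as $N$ grows. The constant in \eqref{eq:noise} depends on the patterns, and we do not claim that its dependence on $N$ is optimal. The negative statements concern \eqref{eq:tv} and BP, not all possible decoders.

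\appendices
\section{Proof of the Theorems}

Constants $C$ may depend on fixed parameters but not on $N$, which is assumed large. We write $\avg$ for the mean over $c\in\G$. Two known results are used repeatedly.

\begin{prop}[\cite{KR}]\label{prop:mub}
If $v$ runs over $N+1$ mutually unbiased bases of $\C^N$, then $\sum_v(vv^*)^{\otimes2}$ is twice the projection onto the symmetric tensors.
\end{prop}

\begin{prop}[\cite{Freedman}]\label{prop:freed}
Let $Y$ be the final value of a complex martingale started at $0$. If its increments are at most $b$ in modulus and its conditional variances sum to at most $v$, then $\mathbb P(|Y|\ge x)\le4\exp(-x^2/(4v+2bx))$.
\end{prop}

The grid atoms and the standard basis form $N+1$ mutually unbiased bases. Thus, for every matrix $\Sigma$,
\begin{equation}\label{eq:design}
\avg\Big|\ip{\Sigma\ph_c}{\ph_c}-\frac{\tr\Sigma}N\Big|^2\le\frac{\|\Sigma\|_F^2}{N^2},\qquad
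\avg|\ph_c^{\mathrm T}\Sigma\ph_c|^2\le\frac{2\|\Sigma\|_F^2}{N^2}.
\end{equation}
For fixed $h\in\Z^2$ let $\pi_h=\mathbf M^{h_2}\mathbf T^{h_1}$. The vector $\pi_h\ph_r$ agrees with a unimodular multiple of $\ph_{r+h}$ outside $|h_1|$ coordinates, and everywhere if $r\in\G$. All entries of the atoms are $O(N^{-1/2}\log N)$. So \eqref{eq:coh} gives
\begin{equation}\label{eq:shift}
\ip{\pi_h\ph_r}{\ph_r}=o(1)\quad\text{uniformly in }r,\quad\text{if }h\neq0.
\end{equation}

\subsection{A Martingale under Conditioning}

For the recovery statements we may add empty cells, so assume $K=\lceil A\kappa\rceil$ with $A\ge1$ fixed. Fix integers $R,L$ and a number $B$. Let $\Net=(L^{-1}\Z/N\Z)^2$ and
\[
U_k=\{r\in\Net:\|r-c_k\|_\infty\le R\},\qquad U=\textstyle\bigcup_kU_k .
\]
A \emph{profile} is a function $b$ on $\{-R,\dots,R\}^2$ with $\|b\|_2\le B$. For a profile $b_k$ at $c_k$ put
\[
\psi_k=\sum_hb_k(h)\ph_{c_k+h},\qquad D_k(r)=\sum_hb_k(h)D(r-c_k-h).
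\]
For a sequence of profiles put $\theta=(\kappa^{-1}\sum_k\|b_k\|_2^2)^{1/2}$. A \emph{null vector} is a $z\in\C^\Net$ with $\|z\|_1=1$ and $\sum_rz_r\ph_r=0$. We write $[z,G]=\sum_r\bar z_rG(r)$, so that $[z,Q_u]=0$ for all $u$.

Let $\mathcal A\subseteq\G^m$ have uniform probability $p>0$, and draw $(c_1,\dots,c_m)$ uniformly \emph{from $\mathcal A$}. Let $\E_t$ denote expectation given $c_1,\dots,c_t$. Let $\rho_t$ be the conditional density of $c_t$ given its predecessors, relative to the uniform law. We have $\prod_t\rho_t(c_t)=1/p$, and the negative part of $\log\rho_t(c_t)$ has mean at most one. So for $\Lambda>1$,
\begin{equation}\label{eq:drop}
\E\,\#\{t:\rho_t(c_t)>\Lambda\}\le\frac{\log(1/p)+m}{\log\Lambda}.
\end{equation}
Let $\iota_t\in\{0,1\}$ be a function of $c_1,\dots,c_t$ which vanishes when $\rho_t(c_t)>\Lambda$. Call $J=\{t:\iota_t=0\}$ the \emph{dropped} steps. For any $g\ge0$ determined by the past,
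\begin{equation}\label{eq:tilt}
\E_{t-1}\,\iota_tg(c_t)\le\min\{\Lambda\avg g,\ (\Lambda\avg g^2)^{1/2}\}.
\end{equation}
Given fixed profiles and a fixed orthogonal projection $\Pi$, define
\[
X_t(r)=D_t(r)-\ip{(I-\Pi)\psi_t}{\ph_r},\qquad
Y_t=\sum_{i\le t}(\iota_iX_i-\E_{i-1}\iota_iX_i).
\]
Each $Y_t(r)$ is a martingale. By \eqref{eq:coh} and tightness of the frame,
\begin{equation}\label{eq:jump}
|X_t(r)|\le N^{-1/2+o(1)}+\|\Pi\psi_t\|_2,\qquad\avg|X_t(r)|^2\le C/N .
\end{equation}
Every null vector satisfies $[z,X_t]=[z,D_t]$, and $\avg|D_t(r)|\le C\log^2N/N^2$. So for every outcome, and all null vectors simultaneously,
\begin{equation}\label{eq:key}
\Big|\sum_{t\notin J}[z,D_t]\Big|\le\sum_r|z_r||Y_m(r)|+\frac{Cm\Lambda\log^2N}{N^2}.
\end{equation}

We first show that a small set of cells can be ignored.

\begin{lem}\label{lem:small}
W.h.p., all null vectors, profiles and sets $I\subseteq\{1,\dots,K\}$ satisfy
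$\sum_{k\in I}|[z,D_k]|\le C(|I|/K)^{1/8}\max_k\|b_k\|_2$.
\end{lem}

\begin{IEEEproof}
By linearity we may take $b_k=\delta_h$ for one fixed $h$. Fix $I$ of size $m\ge1$ and signs $s_k\in\{\pm1,\pm\mathrm i\}$, and put $a=\exp(10)K/m$. Let $\mathcal A\subseteq\G^I$ be the event that some null vector satisfies
\[
\Big|\sum_{k\in I\setminus J}s_k[z,D_k]\Big|>C_1(m/K)^{1/8}\quad\text{for all }J\subseteq I\text{ with }|J|\le0.9m .
\]
We claim that $\mathbb P(\mathcal A)<a^{-1.1m}$ when $C_1$ is large.

Suppose not. Run the construction with profiles $s_k\delta_h$, $\Pi=0$ and $\Lambda=a^{3/2}$, dropping only when $\rho_t>\Lambda$. By \eqref{eq:drop}, $\E|J|\le0.8m$. So $|J|\le0.9m$ with probability at least $1/9$. By \eqref{eq:design}, $\avg|X_t(r)|^4\le C/N^2$. By \eqref{eq:tilt}, the conditional variances therefore sum to at most
\[
Cm\sqrt\Lambda/N\le C(m/K)^{1/4}/\log N .
\]
The increments are at most $N^{-1/2+o(1)}$. Proposition~\ref{prop:freed} and a union bound give $\max_r|Y_m(r)|\le C(m/K)^{1/8}$ with probability $1-o(1)$. The last term of \eqref{eq:key} is at most $N^{-1/2+o(1)}$. So some point of $\mathcal A$ contradicts the definition of $\mathcal A$, which proves the claim.

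There are at most $a^m$ choices of $I$ and the signs, and $\sum_{m\le K}a^{-0.1m}\to0$. So w.h.p.\ none of these events occurs. Fix $z$, and let $\Gamma(m)$ be the maximum of $\re\sum_{k\in I}s_k[z,D_k]$ over signs and $|I|\le m$. Then $\Gamma(m)\le C_1(m/K)^{1/8}+\Gamma(\lfloor0.9m\rfloor)$. Summing the geometric series proves the lemma.
\end{IEEEproof}

The next lemma says that a bounded change in the law of $c_t$ cannot alter the variance of $X_t$ at many points at once.

\begin{lem}\label{lem:var}
Fix $\eps',\gamma>0$ and a finite set $\Omega$ of unimodular numbers. Let $\operatorname{rank}\Pi\le\ell$, where $1\le\ell\le N^{1-\gamma}$. Let the weights $w_{r,\omega}\in[0,1]$ on $\Net\times\Omega$ have sum $w$. Then
\[
\avg\Big|\sum_{r,\omega}w_{r,\omega}(\re\omega X_t(r))^2-\frac{\|b_t\|_2^2\,w}{2N}\Big|\le\frac{\eps'w+C\ell}N .
\]
\end{lem}

\begin{IEEEproof}
Put $g_r=(I-\Pi)\ph_r$. Since $\avg|D_t(r)|^2\le C/N^2$, replacing $X_t(r)$ by $-\ip{\psi_t}{g_r}$ costs $O(wN^{-3/2})$. The sum becomes $\frac12\ip{\Sigma\psi_t}{\psi_t}+\frac12\re\psi_t^{\mathrm T}\Sigma'\psi_t$, where
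\[
\Sigma=\sum w_{r,\omega}\,g_rg_r^*,\qquad\Sigma'=\sum w_{r,\omega}\,\omega^2\,\bar g_r\bar g_r^{\mathrm T}.
\]
These are compressions of the same matrices formed with $\ph_r$. By \eqref{eq:coh} and $\sum_{r'\in\Net}D(r-r')^2=L^2$, all four matrices have Frobenius norm at most
\[
q=C\sqrt w+wN^{-1/2+o(1)}.
\]
Expand $\psi_t$ in the vectors $\pi_h\ph_{c_t}$ and apply \eqref{eq:design} to each pair $h,h'$. This gives $\avg|\psi_t^{\mathrm T}\Sigma'\psi_t|\le Cq/N$. It also shows that, up to an error of mean modulus $Cq/N$,
\[
\ip{\Sigma\psi_t}{\psi_t}=\frac1N\sum_{h,h'}b_t(h)\overline{b_t(h')}\,\chi_{hh'}\tr(\pi_{h'}^*\Sigma\pi_h),
\]
where the $\chi_{hh'}$ are unimodular functions of $c_t$ and $\chi_{hh}=1$. By \eqref{eq:shift},
\[
\tr(\pi_{h'}^*\Sigma\pi_h)=w\,\delta_{hh'}+o(w)+O\Big(\sum w_{r,\omega}\|\Pi\ph_r\|_2\Big).
\]
Finally, $\sum w_{r,\omega}\|\Pi\ph_r\|_2^2\le\sqrt\ell\,q$. So the last sum is at most $(w\sqrt\ell\,q)^{1/2}\le Cw^{3/4}\ell^{1/4}+o(w)$. Young's inequality completes the proof.
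\end{IEEEproof}

\begin{lem}\label{lem:mart}
Given $H,\delta,\eps>0$, there is $\gamma\in(0,\frac14)$ with the following property. Fix $m\le K$ profiles and an event $\mathcal A\subseteq\G^m$ of probability at least $\exp(-HK)$. Fix sets $S,U_0\subseteq\Net$ with $|S|=\ell\in[N^{1-2\gamma},N^{1-\gamma}]$ and $|U_0|=O(K)$. Then the construction can be run with a constant $\Lambda$ so that, at some point of $\mathcal A$, we have $|J|\le\delta K$ and
\begin{align}
&|Y_m(r)|\le\eps\quad\text{for }r\in S,\label{eq:Y1}\\
&\sum_{r\in U'}(|Y_m(r)|-\eps)_+\le\ell,\quad\text{where }U'=U_0\cup\bigcup_{t\notin J}U_t,\label{eq:Y2}\\
&\sum_{r\in\Net}(|Y_m(r)|-\theta-\eps)_+\le C\ell .\label{eq:Y3}
\end{align}
\end{lem}

\begin{IEEEproof}
Choose $\Lambda$ with $(H+1)/\log\Lambda\le\delta/5$. Let $\Pi$ project onto the span of $\{\ph_r:r\in S\}$. Drop step $t$ if $\rho_t(c_t)>\Lambda$ or $\|\Pi\psi_t\|_2>N^{-\gamma/4}$. Since $\avg\|\Pi\psi_t\|_2^2\le CN^{-\gamma}$, inequalities \eqref{eq:drop} and \eqref{eq:tilt} give $\E|J|\le\delta K/4$. By \eqref{eq:jump}, all increments are $O(N^{-\gamma/4})$, and their conditional variances are at most $C\Lambda/N$.

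\emph{The set $S$.} Here $X_t(r)=D_t(r)$, so the variances are $O(N^{-2})$. By Proposition~\ref{prop:freed}, \eqref{eq:Y1} holds with probability $1-o(1)$.

\emph{The set $U'$.} Integrating Proposition~\ref{prop:freed} gives an $a>0$, independent of $\gamma$, with
\[
\E_i\big(|Y_t(r)-Y_i(r)|-\eps/3\big)_+\le N^{-a}\qquad(0\le i\le t\le m,\ r\in\Net).
\]
This handles $r\in U_0$. For $r=c_t+x\in U_t$ with $t\notin J$, split $Y_m(r)$ into its parts before, at and after step $t$. The part at $t$ is $o(1)$. The part after $t$ is covered by the last display. For the part before $t$, \eqref{eq:tilt} gives
\[
\E\,\iota_t\big(|Y_{t-1}(c_t+x)|-\eps/3\big)_+\le\Lambda N^{-a}.
\]
So the sum in \eqref{eq:Y2} has mean $O(KN^{-a})$. This is $o(\ell)$ if $\gamma\le a/3$.

\emph{All of $\Net$.} Let $\Omega$ be the $L'$th roots of unity and $\bar\theta^2=\theta^2+2A\eps'$. Since $\theta$ is bounded, we can fix $L'\ge3$ and $\eps'>0$ with $(1+\eps')\bar\theta\le(\theta+\eps)\cos(\pi/L')$. Take $\gamma\le\eps'$ and set
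\[
\beta=\frac{2\log N}{\bar\theta},\qquad
\theta_t=\frac{\log(N^2/\ell)}\beta+\frac\beta{4N}\sum_{i\le t}(\|b_i\|_2^2+\eps').
\]
Then $\theta_m\le(1+\gamma)\bar\theta$. With $\Psi(x)=\log(1+\exp x)$, define
\[
V_t=\sum_{r\in\Net,\,\omega\in\Omega}\Psi\big(\beta(\re\omega Y_t(r)-\theta_t)\big).
\]
We have $V_0\le C\ell$. Since $0\le\Psi''\le\Psi'\le1$,
\[
\Psi(x+\xi)\le\Psi(x)+\Psi'(x)\big(\xi+\tfrac12\exp(|\xi|)\,\xi^2\big).
\]
Let $w_{r,\omega}$ be the values of $\Psi'$ at time $t-1$, with sum $w$. By \eqref{eq:tilt} and Lemma~\ref{lem:var}, applied with $\eps'/(4\Lambda)$,
\[
\E_{t-1}\,\iota_t\sum w_{r,\omega}(\re\omega X_t(r))^2\le\frac{(\|b_t\|_2^2+\eps'/2)\,w}{2N}+\frac{C\ell}N .
\]
Each argument of $\Psi$ changes by $o(1)$ in one step, and centering does not increase a second moment. Therefore
\[
\E_{t-1}V_t-V_{t-1}\le\frac{\beta^2w}{4N}\Big(-\frac{\eps'}2+o(1)\Big)+\frac{C\beta^2\ell}N\le\frac{C\beta^2\ell}N .
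\]
So $\E V_m\le C\ell\log N$. The sum in \eqref{eq:Y3} is at most $2V_m/\beta$, and thus has mean $O(\ell)$. By Markov's inequality, all four conclusions hold together with positive probability.
\end{IEEEproof}

\subsection{Prescribing Local Profiles}

\begin{lem}\label{lem:null}
Fix $\eps>0$. W.h.p., for every choice of profiles there is a $u\in\C^N$ with
\[
\Big|Q_u-\sum_kD_k\Big|\le\theta\,\mathbf 1_{U^c}+5\eps\quad\text{on }\Net .
\]
\end{lem}

\begin{IEEEproof}
By duality it suffices to prove that all null vectors satisfy
\begin{equation}\label{eq:nsp}
\Big|\sum_k[z,D_k]\Big|\le\theta\|z_{U^c}\|_1+5\eps .
\end{equation}
We work on the event that Lemma~\ref{lem:small} holds and the $U_k$ are disjoint. By that lemma it is enough to prove \eqref{eq:nsp}, with $4\eps$, for profiles in a fixed and sufficiently fine finite net. Let $\eta>0$ be small.

Attach to each violation a label with three parts. The first is the sequence of profiles. The second is the set $J_0$ of the $\lceil\eta K\rceil$ indices with the largest $\|z_{U_k}\|_1$. All other indices have $\|z_{U_k}\|_1\le1/(\eta K)$. The third is the set $S$ of the $\ell$ largest entries of $z$, with $\ell\in[N^{1-2\gamma},N^{1-\gamma}]$ chosen so that
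\begin{equation}\label{eq:tail}
|z_r|\le\frac2{\gamma\ell\log N}\qquad(r\notin S).
\end{equation}
Such an $\ell$ exists, since otherwise a harmonic sum would give $\|z\|_1>1$. There are $\exp(o(K))$ choices of $S$. So there are at most $\exp((H-1)K)$ labels, with $H$ independent of $\gamma$. Take $\gamma$ from Lemma~\ref{lem:mart} with $\delta=\eta^2$.

It remains to show that each label occurs with probability less than $\exp(-HK)$. Suppose one does not. Fix the cells indexed by $J_0$ so that its conditional probability is still at least $\exp(-HK)$. Apply Lemma~\ref{lem:mart} to the other cells, with $U_0=\bigcup_{k\in J_0}U_k$. At the resulting point there is a violating $z$ with this label.

By Lemma~\ref{lem:small}, the indices in $J_0\cup J$ contribute at most $C\eta^{1/8}$ to \eqref{eq:nsp}. Also $\|z_{U\setminus U'}\|_1\le\delta/\eta=\eta$. By \eqref{eq:key}, \eqref{eq:Y1}--\eqref{eq:Y3} and \eqref{eq:tail}, the other indices contribute at most
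\[
\eps+\theta(\|z_{U^c}\|_1+\eta)+\frac{C\ell}{\gamma\ell\log N}+o(1).
\]
For small $\eta$ and large $N$, this shows that $z$ is not a violation after all.
\end{IEEEproof}

\begin{lem}\label{lem:real}
Fix a compact set $\mathcal K\subset\PW$, an integer $j\ge0$ and $\delta>0$. For every sufficiently large fixed $R$, w.h.p.\ the following holds. For all $F_1,\dots,F_K\in\mathcal K$ there is a $u$ such that
\begin{itemize}
\item[(i)] $Q_u(c_k+\cdot)-F_k$ and its derivatives of order at most $j$ are bounded by $\delta$ on $[-R,R]^2$;
\item[(ii)] $|Q_u|\le(\kappa^{-1}\sum_k\|F_k\|_{L^2}^2)^{1/2}+\delta$ outside the squares $c_k+[-R,R]^2$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
First let $j=0$. The map $b\mapsto\sum_hb(h)\sinc(\cdot-h)$ is an isometry from $\ell_2(\Z^2)$ onto $\PW$. The sequences $b'*\mathbf 1_{\{0,1\}^2}$ with $b'$ finitely supported are dense in $\ell_2(\Z^2)$. Choose finitely many whose images form a fine net for $\mathcal K$, and let $b_k$ be one approximating $F_k$.

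For $|t|\le N/2+O(1)$ we have $|d(t)+d(t-1)|\le C(1+|t|)^{-2}$. Thus
\[
|D_k(c_k+x)|\le C(1+|x_1|)^{-2}(1+|x_2|)^{-2}\qquad(\|x\|_\infty\le N/2).
\]
W.h.p.\ the cells are distinct and more than $4R$ apart. The cells at distance greater than $R$ from a given point then contribute $O(1/R)$ to $\sum_kD_k$ there. Also, $D_k(c_k+\cdot)$ converges locally uniformly to the image of $b_k$. So $\sum_kD_k$ is close to $F_k$ on the $k$th square and close to zero outside the squares.

Apply Lemma~\ref{lem:null} with $R+1$ in place of $R$, small $\eps$ and large $L$. Bernstein's inequality $\|\partial_iG\|_\infty\le\pi\|G\|_\infty$, for $G=Q_u-\sum_kD_k$, extends the bounds from $\Net$ to $\T$ with error $O(1/L)$. This proves the case $j=0$.

By Bernstein's inequality again, each derivative of $Q_u(c_k+\cdot)-F_k$ is bounded independently of $N$, $R$ and $\delta\le1$. The general case follows by shrinking $\delta$ and interpolating between derivatives of orders $0$ and $j+1$.
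\end{IEEEproof}

\subsection{Theorems~\ref{thm:single}(a) and~\ref{thm:main}(a)}

\begin{IEEEproof}
By taking convex combinations, each pattern has a strict certificate $F_\sigma$ with $\|F_\sigma\|_{L^2}^2\le(1+\eps)E(\sigma)$. The function $1-|F_\sigma|^2$ is real analytic, vanishes only on $P$, and tends to one at infinity. The \L ojasiewicz inequality gives $a>0$ and an integer $j\ge1$ with
\[
1-|F_\sigma(x)|\ge a\min\{1,\dist(x,P)\}^j .
\]

\emph{Exact interpolation.} We claim that the following holds w.h.p., for all choices of patterns and offsets. Prescribe values of modulus at most one for the derivatives of order less than $j$ at all targets. Then some $Q_u$ takes these values exactly and has $\|Q_u\|_\infty\le C_2$.

For one cluster, these derivatives are linearly independent functionals on $\PW$. So the data are attained by functions from a fixed compact subset of $\PW$. Lemma~\ref{lem:real} gives a uniformly bounded $Q_u$ which matches all the data within $1/2$. Apply the same step to twice the error, and continue. The resulting geometric series proves the claim.

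\emph{The global certificate.} Given a scene, put $F_k=\omega_kF_{\sigma_k}(\cdot-o_k)$, and $F_k=0$ at empty cells. These functions lie in a fixed compact set, and $\kappa^{-1}\sum_k\|F_k\|_{L^2}^2\le1-\eps^2$. Apply Lemma~\ref{lem:real} with a small $\delta$. Use the claim to remove the errors of order less than $j$ at the targets. The correction and its derivatives of order at most $j$ are $O(\delta)$.

By Taylor's theorem, the resulting $Q=Q_u$ differs from $F_k$ on the $k$th square by at most $C\delta\min\{1,\dist(\cdot,\operatorname{supp}s)\}^j$. Outside the squares, $|Q|\le\sqrt{1-\eps^2}+C\delta$. Here $C$ does not depend on $\delta$. So for small $\delta$, the function $Q$ equals the phase of $s$ at every target, and for some $a'>0$,
\[
1-|Q(r)|\ge a'\min\{1,\dist(r,\operatorname{supp}s)\}^j\qquad(r\in\T).
\]

\emph{Conclusion.} We have $\|s\|_{\mathrm{TV}}=\ip{\Phi s}u$. So any $s^\star$ with $\|s^\star\|_{\mathrm{TV}}\le\|s\|_{\mathrm{TV}}$ satisfies
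\[
\int(1-|Q|)\,d|s^\star|\le\|u\|_2\|\Phi(s-s^\star)\|_2 .
\]
Since $N\|u\|_2^2=\sum_{c\in\G}|Q(c)|^2\le N^2$, this proves \eqref{eq:noise}. Without noise, it shows that $s^\star$ is supported on the targets. Their atoms are linearly independent by exact interpolation, so $s^\star=s$. Theorem~\ref{thm:single}(a) is the case $P=\{0\}$.
\end{IEEEproof}

\subsection{Theorems~\ref{thm:single}(b) and~\ref{thm:main}(b)}

\begin{IEEEproof}
\emph{A lower bound.} For finite $P'\supseteq P$, minimize $\|F\|_{L^2}^2$ subject to $F=\sigma$ on $P$ and $|F|\le1$ on $P'$. The minimizer has the form $G=\sum_{p\in P'}m_p\sinc(\cdot-p)$. By weak compactness, $\|G\|_{L^2}^2\to E(\sigma)$ as $P'$ increases to a dense set. Every feasible $F$ has $\re\sum_p\bar m_pF(p)\ge\|G\|_{L^2}^2$. Functions in $\PW$ take arbitrary values on $P'$, so this inequality holds for \emph{any} function obeying the constraints.

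Fix such sets $P'$ so that $\mathcal E=\sum_k\|G_k\|_{L^2}^2\ge(1+\eps/2)\kappa$. In this subsection put
\[
\psi_k=\sum_pm_{k,p}\,\ph_{c_k+o_k+p},\qquad v=\sum_k\omega_k\psi_k,\qquad
\Xi=\sup\{\re\ip uv:\ |Q_u|\le1\text{ on }\G\}.
\]
Suppose the clusters are disjoint and the scene solves \eqref{eq:tv}. By duality, some $Q_u$ is bounded by one and equals the phase of $s$ at each target. Hence $\Xi\ge\mathcal E$. The same holds for BP with isolated grid targets, where $P'=\{0\}$. We will show that $\Xi<\mathcal E$ w.h.p.

\emph{Covariances.} Write $\psi_k=\sum_{g\in\G}b_k(g-c_k)\ph_g$ by trigonometric interpolation. Then $\|b_k\|_1=O(\log^2N)$ and $\|b_k\|_2^2=\|G_k\|_{L^2}^2+o(1)$. Put
\[
Z_g=\sum_k\omega_k\big(\ip{\psi_k}{\ph_g}-b_k(g-c_k)\big),\qquad\text{so that}\qquad\sum_gZ_g\ph_g=(N-1)v .
\]
The summands are independent, rotation invariant and bounded by $N^{-1/2+o(1)}$. Averaging over the Doppler shift and then the delay of $c_k$ gives
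\[
\E\,\psi_k\psi_k^*=\sum_{i\in\Z/N\Z}w_i\mathbf M^i,\qquad w_0=\frac{\|b_k\|_2^2+o(1)}N,\qquad\sum_i|w_i|\le\frac{\|b_k\|_1^2}N .
\]
Also $\E|b_k(g-c_k)|^2=O(N^{-2})$. Thus $\E|Z_g|^2=(1+o(1))\mathcal E/N$. If $g,g'$ have different delays, the correlation coefficient of $Z_g$ and $Z_{g'}$ has modulus at most $N^{-1/2+o(1)}$.

\emph{Tails.} Choose $\gamma\in(0,\frac12)$ so that $\vartheta^2=(1-\gamma)\mathcal E/\kappa\ge1+\eps/4$. Let $\Gamma$ be the circular Gaussian vector with the covariance of $Z$. Let $\tilde Z$ be $Z$ with any set of summands replaced by Gaussians of the same covariance, and possibly one summand omitted. For different delays and $\alpha,\alpha'=O(\log^2N)$,
\[
\E\exp\re(\alpha\tilde Z_g+\alpha'\tilde Z_{g'})\le\exp\Big((1+o(1))\,(|\alpha|^2+|\alpha'|^2)\,\frac{\mathcal E}{4N}\Big).
\]
Chernoff's bound in $O(\log N)$ directions gives
\begin{equation}\label{eq:tails}
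\mathbb P(|\tilde Z_g|\ge\vartheta-o(1))\le N^{-1+\gamma+o(1)},\qquad
\mathbb P(|\tilde Z_g|,|\tilde Z_{g'}|\ge\vartheta-o(1))\le N^{-2+2\gamma+o(1)}.
\end{equation}

\emph{A cheaper representation of $v$.} Let $\chi_0\ge0$ be smooth and positive exactly on $(1,2)$. Define
\[
\chi(x)=x\,\chi_0(|x|/\vartheta),\qquad a_g=\frac{\E\,\chi(\Gamma_g)\bar\Gamma_g}{\E|\Gamma_g|^2}=N^{-1+\gamma+o(1)},\qquad W_g(x)=\frac{\chi(x)}{a_g}-x .
\]
Every $u$ in the definition of $\Xi$ has $\|u\|_2\le\sqrt N$. Hence
\begin{equation}\label{eq:xi}
(N-1)\,\Xi\le\sum_g\frac{|\chi(Z_g)|}{a_g}+\sqrt N\,\Big\|\sum_gW_g(Z_g)\ph_g\Big\|_2 .
\end{equation}
Since $\chi$ vanishes for $|x|\le\vartheta$, we have $\E|\chi(\Gamma_g)|/a_g\le\E|\Gamma_g|^2/\vartheta$. The function $W_g$ is odd and orthogonal to $x$ and $\bar x$, so its Hermite expansion starts in degree three. By \eqref{eq:tails}, its second moment under $\Gamma_g$ or $Z_g$ is at most $N^{1-\gamma+o(1)}$. For different delays, Mehler's formula therefore gives
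\[
|\E\,W_g(\Gamma_g)\overline{W_{g'}(\Gamma_{g'})}|\le N^{-3/2}\,N^{1-\gamma+o(1)}.
\]

We pass from $\Gamma$ to $Z$ by exchanging one summand at a time, for the smooth functions $|\chi|/a_g$ and $W_g(x)\overline{W_{g'}(x')}$. Moments of order at most three agree, and the fourth moments sum to $N^{-1+o(1)}$. The derivatives of $W_g$ and $|\chi|/a_g$ of order at most four are bounded by $C(1+|x|+a_g^{-1}\mathbf 1_{|x|\ge\vartheta})$. Except with probability smaller than every power of $N$, the exchanged summand is $o(1)$ and $|\tilde Z_g|\le\log N$. So by \eqref{eq:tails}, each expectation changes by at most $N^{-1+o(1)}$ in total.

Distinct atoms with equal delays are orthogonal. It follows that
\[
\E\Big\|\sum_gW_g(Z_g)\ph_g\Big\|_2^2\le N^{o(1)}\Big(N^{3-\gamma}+N^{7/2}(N^{-1/2-\gamma}+N^{-1})\Big)=N^{3-\gamma+o(1)}.
\]
Now \eqref{eq:xi} yields $\E\,\Xi\le(1+o(1))\mathcal E/\vartheta$. Changing one pair $(c_k,\omega_k)$ changes $\Xi$ by at most $2\|b_k\|_1$. By the Efron--Stein inequality, $\Xi$ has variance at most $N^{1+o(1)}$. Since $\vartheta^2\ge1+\eps/4$, we get $\Xi<\mathcal E$ w.h.p.
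\end{IEEEproof}

\subsection{Theorem~\ref{thm:res}}

\begin{IEEEproof}
Suppose $\sigma(p)=\omega\,e(\xi\cdot p)$ with $\xi\in(-\frac12,\frac12)^2$. For small $\delta>0$,
\[
F(x)=\omega\,e(\xi\cdot x)\Big(1-\prod_{p\in P}\big(1-\sinc^2(\delta(x-p))\big)\Big)
\]
is a strict certificate. This proves (a) and the first half of (b).

Now let a solution of \eqref{eq:tv} have targets at $r$ and $r+\Delta$, and let $Q$ be its dual polynomial. The function $g(t)=\re\big(\overline{Q(r)}Q(r+t\Delta)\big)$ is bounded by one and has exponential type at most $\lambda=\pi\|\Delta\|_1$. So $g'^2\le\lambda^2(1-g^2)$ \cite[Ch.~11]{Boas}. Since $g(0)=1$ and $g(1)=\cos\phi$, we get $\phi\le\lambda$. This completes (b).

For (c) we work in the Paley--Wiener space on the line. Let $F_0$ have least norm subject to $F_0(0)=1$ and $F_0^{(i)}(0)=0$ for $1\le i<2m$. In terms of the Legendre polynomials $\mathsf P_i$, we have $F_0(t)=\frac12\int_{-1}^1q(\xi)\exp(\mathrm i\pi t\xi)\,d\xi$, where
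\[
q(\xi)=\sum_{i<2m}(2i+1)\mathsf P_i(0)\mathsf P_i(\xi)=(2m-1)\,\mathsf P_{2m-2}(0)\,\frac{\mathsf P_{2m-1}(\xi)}\xi
\]
by the Christoffel--Darboux formula. Thus $\|F_0\|_{L^2}^2=q(0)=\lambda_m$, and Wallis' inequality gives $\lambda_m<4m/\pi$. Moreover, $F_0'(t)$ is a multiple of the spherical Bessel function $\mathsf j_{2m-1}(\pi t)$. Hence
\[
F_0(t)=1-\frac{I(\pi|t|)}{I(\infty)},\qquad I(x)=\int_0^x\mathsf j_{2m-1}.
\]

We check that $|F_0|<1$ away from zero. Write $x\,\mathsf j_{2m-1}(x)=\mu(x)\sin\zeta(x)$ in modulus and phase form. Here $\zeta(0)=0$, $\zeta'=\mu^{-2}$, and $\mu^2$ is a polynomial in $x^{-2}$ with positive coefficients \cite[\S\S10.18, 10.49]{DLMF}. Then $I=\int g\sin\zeta\,d\zeta$ with $g=\mu^3/x$. Both $g$ and $-dg/d\zeta=-\mu^2(\mu^3/x)'$ are positive and strictly decreasing. So the areas $A_0,A_1,\dots$ of the successive arches form a strictly decreasing, strictly convex sequence tending to zero. This gives $0<I(x)\le A_0<2I(\infty)$ for $x>0$, as required. Also $F_0^{(2m)}(0)<0$.

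Let the targets lie at $t_1,\dots,t_m$, near zero. Let $F_1$ have least norm subject to $F_1(t_i)=1$ and $F_1'(t_i)=0$. It is real. Writing the constraints as divided differences shows that $F_1\to F_0$ in $L^2$ as the $t_i\to0$, and hence uniformly with all derivatives. Near zero, $1-F_1(t)$ is $\prod_i(t-t_i)^2$ times a divided difference close to $-F_0^{(2m)}(0)/(2m)!>0$. So $F_1(x_1)\sin(\pi x_2)/(\pi x_2)$ is a certificate once the diameter is small.

Conversely, restrict any certificate to the line of the targets and take its real part. This does not increase the norm, and the result satisfies the constraints defining $F_1$. So the load equals $\|F_1\|_{L^2}^2$, which tends to $\lambda_m$.
\end{IEEEproof}

\end{document}
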